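# THE SIZE OF REVERSE CONVEX REFORMULATIONS IN DC-CONSTRAINED PROGRAMMING OVER SEMIALGEBRAIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir, Benkenza and Najeh dualize the constraint $h_1(x)-h_2(x)\notin Y_+$ by turning it into a reverse convex constraint with $\dim Y$ auxiliary variables. We determine how far this number can be lowered when $Y_+$ is a proper semialgebraic cone in $\mathbb R^m$, $m\ge3$. Let $d$ be the dimension of the set of extreme points of a base of the dual cone. A semialgebraic transformation of the same form exists with $\max\{d,1\}+2$ auxiliary variables. Conversely, if $\mathbb R^m\setminus Y_+$ is the projection of a set defined by semialgebraic convex constraints and an arbitrary open constraint, then at least that many variables enter the open constraint. Among semialgebraic transformations, the original one is therefore optimal for the Lorentz cone, while for the semidefinite cone of order $r$ the optimal number is $r+1$ instead of $r(r+1)/2$. If the transformation need not be semialgebraic, two variables suffice, and for each number $k\ge2$ of variables we find exactly which Hölder exponents its error bound can have.

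2020 *Mathematics Subject Classification.* 90C26, 49N15, 52A20, 14P10.

*Key words and phrases.* DC-constraint, reverse convex constraint, lifting, semialgebraic cone, error bound.

## 1. Introduction

Many nonconvex programs are studied by adding variables until the nonconvexity is confined to one reverse convex constraint. We are concerned with the cost of doing so for the problem

$$(\mathcal Q)\qquad \alpha:=\inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin Y_+\},$$

in which $g_1,g_2$ are convex functions on a locally convex space $X$, and $h_1,h_2$ are convex mappings into a space $Y$ ordered by a cone $Y_+$.

In [6], M. Laghdir, N. Benkenza and N. Najeh extended the scalar duality theorem of B. Lemaire and M. Volle [8] to $(\mathcal Q)$. Their method rests on the equivalence

$$h_1(x)-h_2(x)\notin Y_+\iff \exists z\in Y:\quad z\in h_1(x)+Y_+,\quad z\notin h_2(x)+Y_+ . \tag{1.1}$$

It puts $h_1$ in a convex constraint and $h_2$ in a reverse convex one, so that Lemaire's formula [7] applies. It uses $\dim Y$ auxiliary variables. When $h_2=0$, these are the only variables in the nonconvex constraint.

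The advantage of having few such variables is well known; see H. Konno, P. T. Thach and H. Tuy [4] and U. Pferschy and H. Tuy [11]. Lower bounds are available for other kinds of reformulation. They concern additional variables for the convex hull of a union of polytopes [2], integer variables in mixed-integer convex formulations [10], and semidefinite lifts of convex sets whose extreme points form a hypersurface [9]. We know of no corresponding result for (1.1).

This paper asks whether the variable $z$ in (1.1) can be taken in a smaller space, if the translates of $Y_+$ are replaced by other convex sets. We answer this for every proper semialgebraic cone in $\mathbb R^m$, $m\ge3$. Let $d$ be the dimension of the set of extreme points of a base of the dual cone. Among semialgebraic transformations valid for all data, the least dimension is

$$\kappa:=\max\{d,1\}+2$$

(Theorem 4.1). The lower bound already holds for the single constraint $y\notin Y_+$. It allows any number of further variables in the convex constraints, and any open constraint in place of the reverse convex one.

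Transformations that are not semialgebraic can be smaller. We show that with $k\ge2$ variables, an error bound with exponent $\beta\ge1$ is possible exactly when $k-1\ge d$ or $\beta>d/(k-1)$. If $k\ge3$ and the nonconvex constraint is conic, as it is in (1.1) for $h_2=0$, the same holds with $k-2$ in place of $k-1$ (Theorem 4.2).

Our construction parametrizes the dual extreme rays and uses quadratic majorants, a device familiar from the theory of supremal generators [5]. For the first lower bound, we follow the hyperplanes that certify $y\notin Y_+$ as $y$ goes to infinity parallel to a boundary ray. The second combines a midpoint argument, as in [10, Lemma 2], with the projection argument of R. M. Dudley [3].

## 2. Notations and definitions

In all that follows, $Y=\mathbb R^m$ with $m\ge3$, and $|\cdot|$ is the Euclidean norm. The cone $Y_+$ is semialgebraic and *proper*: closed, convex, pointed and with nonempty interior. Its dual cone is $Y_+^*$. Fix $e$ such that the unit ball centered at $e$ lies in $Y_+$, and put

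$$B:=\{p\in Y_+^*:\langle p,e\rangle=1\},\qquad d:=\dim\operatorname{ext}B,\qquad \rho(y):=\max_{p\in B}\langle -p,y\rangle .$$

The set $B$ is compact, convex, of dimension $m-1$ and contained in the unit ball. The number $d\le m-2$ does not depend on $e$. The function $\rho$ is sublinear and $1$-Lipschitz, and $Y_+=\{\rho\le0\}$. Since $y+\rho(y)e\in Y_+$, we have

$$\rho(y)\le \operatorname{dist}(y,Y_+)\le |e|\,\rho(y)\qquad (y\notin Y_+). \tag{2.1}$$

For $C\subset Y\times\mathbb R^k$, write $C(y):=\{z:(y,z)\in C\}$.

**Definition 2.1.** A *lifting of size $k$* is a closed convex set $C\subset Y\times\mathbb R^k$ such that, for all $y,w\in Y$,

$$y-w\in Y_+\iff C(y)\subset C(w).$$

It has *exponent* $\beta\ge1$ if for every $M>0$ there are $R,c>0$ with the following property. Whenever $|y|,|w|\le M$ and $y-w\notin Y_+$, some $z\in C(y)$ satisfies

$$|z|\le R,\qquad \operatorname{dist}(z,C(w))\ge c\operatorname{dist}(y-w,Y_+)^\beta .$$

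The lifting behind (1.1) is $C(y)=y+Y_+$. It has size $m$ and exponent $1$. Our lower bounds apply to a weaker notion.

**Definition 2.2.** A *representation of size $k$* consists of a convex set $C\subset Y\times\mathbb R^k$ and an open set $\Omega\subset\mathbb R^k$ such that, for all $y\in Y$,

$$y\notin Y_+\iff C(y)\cap\Omega\ne\emptyset . \tag{2.2}$$

It has *exponent* $\beta\ge1$ if there are $R,c>0$ such that every $y\notin Y_+$ with $|y|\le1$ admits $z\in C(y)$ with

$$|z|\le R,\qquad \operatorname{dist}(z,\mathbb R^k\setminus\Omega)\ge c\operatorname{dist}(y,Y_+)^\beta .$$

A lifting gives a representation of the same size and exponent, with $\Omega=\mathbb R^k\setminus C(0)$. In Definition 2.2 the set $C$ need not be closed. Variables occurring only in convex constraints can therefore be projected out, and they do not count toward the size.

We use the following standard facts on semialgebraic sets [12].

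- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic curve defined on $[0,\infty)$ is eventually continuous.
- Semialgebraic mappings do not increase dimension. For $A\neq\emptyset$ we have $\dim\overline A=\dim A$ and $\dim(\overline A\setminus A)<\dim A$, where $\dim\emptyset=-1$.
- A set of dimension $d$ has positive $d$-dimensional Hausdorff measure.

Finally, $\delta_C$ is the indicator function of $C$, $g^*$ is the conjugate of $g$, and $\operatorname{ri}$ denotes relative interior. The class $\Gamma(X)$ consists of the proper lower semicontinuous convex functions and the constants $\pm\infty$. As in [6], $(+\infty)+(-\infty)=+\infty$.

## 3. Primal problem and preliminary results

Every lifting can replace (1.1), under the same hypotheses on the data as in [6, Theorem 4.1]. As there, points with $h_2(x)=+\infty$ are feasible for $(\mathcal Q)$.

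**Proposition 3.1.** *Let $X$ be a Hausdorff locally convex space, let $g_1$ be convex and let $g_2\in\Gamma(X)$. Let $h_1:X\to Y$ and $h_2:X\to Y\cup\{+\infty\}$ be $Y_+$-convex, and suppose that $h_2$ has closed epigraph. Given a lifting $C$ and $x^*\in X^*$, put*

$$G_{x^*}(x,z):=g_1(x)+\delta_C(h_1(x),z)-\langle x^*,x\rangle,\qquad H(x,z):=\delta_C(h_2(x),z),$$

*with $H(x,z)=+\infty$ if $h_2(x)=+\infty$. Then $G_{x^*}$ is convex, $H\in\Gamma(X\times\mathbb R^k)$, and*

$$\alpha=\inf_{x^*\in X^*}\ \inf_{(x,z)\in X\times\mathbb R^k}\{G_{x^*}(x,z)+g_2^*(x^*):\ H(x,z)>0\}.$$

*Proof.* The set $C$ is convex and $C(y)$ grows when $y$ decreases. Hence $G_{x^*}$ and $H$ are convex. Every $C(y)$ is nonempty, because $C(y)\not\subset C(y+e)$. Thus $x$ is feasible exactly when some $z\in C(h_1(x))$ has $H(x,z)>0$. The formula follows from $g_2=g_2^{**}$.

To see that $\{H=0\}$ is closed, let a net $(x_i,z_i)$ in this set converge to $(x,z)$, and put $y_i=h_2(x_i)$. If a subnet of $(y_i)$ converges to $y$, then $h_2(x)\in y-Y_+$ and $z\in C(y)\subset C(h_2(x))$.

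Otherwise we may assume $|y_i|\to\infty$ and $y_i/|y_i|\to u$. Then $(0,u)$ is a recession direction of the epigraph of $h_2$, so $u\in Y_+$. Also $(u,0)$ is a recession direction of $C$, so $C(0)\subset C(u)$ and $-u\in Y_+$. This contradicts pointedness. □

The inner infimum is a reverse convex program of the kind treated in [7]. To construct small liftings we need the Yomdin–Gromov parametrization theorem, in the following form.

**Theorem 3.1** ([1, Theorem 4.1]). *A bounded semialgebraic set $A$ of dimension $d$ is covered by the images of finitely many semialgebraic $C^2$ mappings $(0,1)^d\to A$ whose derivatives of order at most two are bounded.*

For $d=0$ these mappings are constants.

## 4. The main results

The first lemma encodes the dual cone by a mapping of $n$ variables.

**Lemma 4.1.** *Let $n\ge1$ be an integer and let $\beta\ge1$. Suppose that $n\ge d$ or $\beta>d/n$. Then there are $c>0$ and a compactly supported $C^1$ mapping $\Phi:\mathbb R^n\to Y_+^*$ with Lipschitz derivative such that*

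$$\max_{s\in\mathbb R^n}\langle-\Phi(s),y\rangle\ge c\,\rho(y)^\beta\qquad(y\notin Y_+,\ |y|\le1). \tag{4.1}$$

*If $n\ge d$, then $\Phi$ can be chosen semialgebraic.*

*Proof.* Let $\omega(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ for $0\le t\le1$, and $1$ for $t\ge1$. Apply Theorem 3.1 to $\operatorname{ext}B$, extend the resulting mappings to the closed cube, and compose them with $\omega$ in each coordinate. We obtain finitely many semialgebraic mappings $\phi_i:\mathbb R^d\to B$ with bounded Lipschitz derivatives, such that

$$\operatorname{ext}B\subset\bigcup_i\phi_i([0,1]^d).$$

Put $\chi(s)=\prod_{l=1}^n\omega(s_l+1)\,\omega(2-s_l)$. This function equals $1$ on $[0,1]^n$ and vanishes outside $[-1,2]^n$.

Suppose we are given at most countably many mappings $\psi_\nu:\mathbb R^n\to B$, with uniformly bounded and uniformly Lipschitz derivatives, and numbers $r_\nu\in(0,1]$ with $\sum r_\nu^n<\infty$. We can choose points $s_\nu$ so that the cubes $s_\nu+r_\nu[-1,2]^n$ have disjoint interiors and bounded union. To do so, round their sides up to powers of two and place them, in decreasing order, as dyadic subcubes of one sufficiently large cube. Set

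$$\Phi(s):=\sum_\nu r_\nu^2\,(\chi\psi_\nu)\Big(\frac{s-s_\nu}{r_\nu}\Big).$$

The derivative of the $\nu$th term is $O(r_\nu)$, vanishes off the interior of its cube, and has a Lipschitz constant independent of $\nu$. Hence $\Phi$ is $C^1$ with Lipschitz derivative and compact support. Its range lies in $Y_+^*$ and contains each $r_\nu^2\psi_\nu([0,1]^n)$.

If $n\ge d$, take $\psi_i(s)=\phi_i(s_1,\dots,s_d)$ and $r_i=1$. Then $\Phi$ is semialgebraic and its range contains $\operatorname{ext}B$. This gives (4.1), because $\rho(y)\le1$.

If $n<d$, take for each $j\ge0$ all the mappings $\phi_i(\cdot,v')$ with $v'\in(2^{-j}\mathbb Z\cap[0,1])^{d-n}$, and assign them the number $r=2^{-j(\beta-1)}$. Their contribution to $\sum r_\nu^n$ is $O(2^{j(d-n\beta)})$, which is summable in $j$.

Let $y\notin Y_+$ and $|y|\le1$. For some $i$, the function $\langle-\phi_i,y\rangle$ attains its global maximum $\rho(y)$ at a point $(u,v)\in[0,1]^n\times[0,1]^{d-n}$. Its derivative vanishes there. Thus a nearest grid point $v'$ of level $j$ satisfies

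$$\langle-\phi_i(u,v'),y\rangle\ge\rho(y)-L_0\,4^{-j},$$

where $L_0\ge1$ is independent of $y$ and $j$. Take the least $j$ with $L_04^{-j}\le\rho(y)/2$. Then $j\ge1$ and $4^{-j}>\rho(y)/(8L_0)$. The left side of (4.1) is at least $4^{-j(\beta-1)}\rho(y)/2$, which proves the lemma. □

**Proposition 4.1.** *Under the hypotheses of Lemma 4.1, there exist:*

1) *a lifting $C$ of size $n+2$ and exponent $\beta$ such that $C(0)$ is linearly isomorphic to the Lorentz cone of $\mathbb R^{n+2}$, and such that $C$ is semialgebraic if $n\ge d$;*

2) *a lifting of size $n+1$ and exponent $\beta$.*

*Proof.* Let $L$ bound $|\Phi|$, $\|\Phi'\|$ and the Lipschitz constant of $\Phi'$. For $z=(a,b,\gamma)\in\mathbb R\times\mathbb R^n\times\mathbb R$, put $P_z(t)=a|t|^2+\langle b,t\rangle+\gamma$.

1) Define the closed convex cone

$$C:=\{(y,z):\ \langle\Phi(t),y\rangle\le P_z(t)\ \text{ for all }t\in\mathbb R^n\}.$$

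It is semialgebraic when $\Phi$ is, and $C(0)=\{a\ge0,\ \gamma\ge0,\ |b|^2\le4a\gamma\}$ is a rotated Lorentz cone. If $y-w\in Y_+$, then $C(y)\subset C(w)$.

Suppose that $y-w\notin Y_+$ and $|y|,|w|\le M$. By (4.1), some $s\in\operatorname{supp}\Phi$ satisfies

$$\langle\Phi(s),w-y\rangle\ge c(2M)^{1-\beta}\rho(y-w)^\beta .$$

Define $z$ by

$$P_z(t)=\langle\Phi(s)+\Phi'(s)(t-s),y\rangle+LM|t-s|^2 .$$

Taylor's inequality gives $z\in C(y)$, and $|z|$ is bounded in terms of $M$. For every $z'\in C(w)$,

$$P_{z'}(s)-P_z(s)\ge\langle\Phi(s),w-y\rangle .$$

The left side is at most a constant times $|z'-z|$, since $\operatorname{supp}\Phi$ is bounded. With (2.1), this shows that $C$ is a lifting of exponent $\beta$.

2) Choose translates $T_j=v_j+\operatorname{supp}\Phi$, $j\ge1$, with $\operatorname{dist}(T_i,T_j)\ge\max\{i,j\}$ for $i\ne j$. Put $\Psi=\sum_j j^{-1}\Phi(\cdot-v_j)$ and

$$C':=\{(y,b,\gamma):\ \langle\Psi(t),y\rangle\le P_{(1,b,\gamma)}(t)\ \text{ for all }t\in\mathbb R^n\}.$$

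Given $M$, fix $j\ge3LM$. For $s\in T_j$ and $|y|\le M$, consider

$$P(t)=\langle\Psi(s)+\Psi'(s)(t-s),y\rangle+|t-s|^2 .$$

By Taylor's inequality, $P\ge\langle\Psi,y\rangle$ outside $\bigcup_{i\ne j}T_i$. If $t\in T_i$ with $i\neq j$, then $\Delta:=|t-s|\ge j$, and

$$P(t)\ge\Delta^2-\frac{1+\Delta}3\ge\frac\Delta3\ge LM\ge\langle\Psi(t),y\rangle .$$

Hence the coefficients $(b,\gamma)$ of $P$ belong to $C'(y)$. The argument of 1) now applies, with $s\in T_j$ and $c/j$ in place of $c$. □

Both lower bounds use the next two lemmas. The first adapts the farthest point argument that proves Straszewicz's theorem.

**Lemma 4.2.** *Let $E$ be the set of points $p\in B$ for which some $v\in Y$ satisfies*

$$\langle p,v\rangle=0,\qquad \langle q,v\rangle\ge|q-p|^2\quad\text{for all }q\in B. \tag{4.2}$$

*Then $E$ is semialgebraic, has dimension $d$, and contains at least three points.*

*Proof.* By its definition, $E$ is a semialgebraic subset of $\operatorname{ext}B$. Given $u\in Y$ and $t>0$, let $p$ maximize $|q|^2+t\langle q,u\rangle$ over $B$. With $v'=-tu-2p$, we have $\langle q-p,v'\rangle\ge|q-p|^2$ on $B$. So (4.2) holds for $v=v'-\langle p,v'\rangle e$.

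As $t\to\infty$, the value $\langle p,u\rangle$ tends to $\max_B\langle\cdot,u\rangle$. Therefore $B=\operatorname{conv}\overline E$, and $\operatorname{ext}B\subset\overline E$. The assertions follow, since $\dim B\ge2$. □

**Lemma 4.3.** *Let $(C,\Omega)$ be a representation. Put $\tilde C:=C-(Y_+\times\{0\})$, and let $D$ be the closure of $\tilde C(0)$. Then every $\tilde C(y)$ is nonempty, $D$ is convex and disjoint from $\Omega$, and*

$$y\in Y_+\iff\tilde C(y)\subset D .$$

*Proof.* Choose $u\notin Y_+\cup(-Y_+)$. For any $y$ and large $t$, both points $y\pm tu$ lie outside $Y_+$. Their fibers are nonempty, so $C(y)\ne\emptyset$ by convexity.

The convex set $\tilde C(0)=\bigcup_{y\in Y_+}C(y)$ misses the open set $\Omega$, hence so does $D$. If $y\in Y_+$, then $\tilde C(y)\subset\tilde C(0)$. If $y\notin Y_+$, then $\tilde C(y)$ meets $\Omega$. □

We can now determine the least size of a semialgebraic transformation.

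**Theorem 4.1.** *Let $Y_+\subset\mathbb R^m$, $m\ge3$, be a proper semialgebraic cone, and let $\kappa=\max\{d,1\}+2$.*

1) *There is a semialgebraic lifting $C$ of size $\kappa$ and exponent $1$ for which $C(0)$ is linearly isomorphic to the Lorentz cone of $\mathbb R^\kappa$.*

2) *Every representation $(C,\Omega)$ with $C$ semialgebraic has size at least $\kappa$. In particular, so does every semialgebraic lifting.*

*Proof.* Part 1) is Proposition 4.1 with $n=\max\{d,1\}$ and $\beta=1$. For 2), let $k$ be the size of the representation.

*Step 1: support functions.* With $\tilde C$ as in Lemma 4.3, put

$$\sigma(y,\theta):=\sup_{z\in\tilde C(y)}\langle\theta,z\rangle,\qquad K:=\{\theta\in\mathbb R^k:\sigma(0,\theta)<+\infty\}.$$

The function $\sigma$ never equals $-\infty$. It is sublinear in $\theta$, and concave and $Y_+$-nonincreasing in $y$. The set $K$ is a semialgebraic convex cone. For $\theta\in K$ the function $\sigma(\cdot,\theta)$ is finite, because

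$$\sigma(y,\theta)+\sigma(-y,\theta)\le2\sigma(0,\theta).$$

For $\theta\in K$, consider the subgradient of least norm of $-\sigma(\cdot,\theta)$ at $0$. By monotonicity it belongs to $Y_+^*$. Let $\Theta$ be the set of unit vectors of $K$ for which it is nonzero. For $\theta\in\Theta$, write it as $\lambda(\theta)\pi(\theta)$ with $\lambda(\theta)>0$ and $\pi(\theta)\in B$. The mapping $\pi:\Theta\to B$ is semialgebraic, and

$$\sigma(y,\theta)\le\sigma(0,\theta)-\lambda(\theta)\langle\pi(\theta),y\rangle\qquad(y\in Y,\ \theta\in\Theta). \tag{4.3}$$

*Step 2: a curve for each point of $E$.* Fix $p\in E$ and $v$ as in (4.2). Note that $v\in Y_+$. For $t\ge0$, the point $y_t:=tv-e$ lies outside $Y_+$, since $\langle p,y_t\rangle=-1$.

By Lemma 4.3, some point of $\tilde C(y_t)$ can be strictly separated from $D$. Hence there is a semialgebraic curve of unit vectors $\theta_t\in K$ with

$$\sigma(y_t,\theta_t)>\sigma(0,\theta_t)\ge-|z_0|, \tag{4.4}$$

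where $z_0$ is a fixed point of $\tilde C(0)$. In particular $\theta_t\in\Theta$. By (4.3) we have $\langle\pi(\theta_t),y_t\rangle<0$, and (4.2) then gives $t|\pi(\theta_t)-p|^2<1$. Thus

$$\pi(\theta_t)\to p\qquad(t\to\infty). \tag{4.5}$$

*Step 3: the curve has no cluster point in $\operatorname{ri}K$.* Put

$$N_p:=\{\theta\in K:\ \sigma(y_t,\theta)\to-\infty\text{ as }t\to\infty\}.$$

By (4.2) and (4.3), $N_p$ contains every $\theta'\in\Theta$ with $\pi(\theta')\ne p$. Such a $\theta'$ exists, by (4.5) applied to another point of $E$. If $\theta\in\operatorname{ri}K$, then $\theta'':=\theta-\varepsilon\theta'\in K$ for some $\varepsilon>0$, and

$$\sigma(y_t,\theta)\le\varepsilon\,\sigma(y_t,\theta')+\sigma(-e,\theta'')\to-\infty .$$

Therefore $\operatorname{ri}K\subset N_p$. We also have:

$(*)$ *If $\eta_1,\dots,\eta_l$ are unit vectors of $N_p$, then $\theta_t\notin\operatorname{cone}\{\eta_1,\dots,\eta_l\}$ for all large $t$.*

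Indeed, if $\theta_t=\sum a_i\eta_i$ with $a_i\ge0$, then $\sum a_i\ge1$. For large $t$ all the numbers $\sigma(y_t,\eta_i)$ are less than $-|z_0|$, and sublinearity contradicts (4.4).

Every unit vector of $\operatorname{ri}K$ has a neighborhood in $\operatorname{span}K$ that lies in a cone generated by finitely many unit vectors of $\operatorname{ri}K$. By $(*)$, no cluster point of $\theta_t$ as $t\to\infty$ belongs to $\operatorname{ri}K$.

*Step 4: dimension count.* Let $\Gamma_0$ and $\Gamma_1$ be the graphs of $\pi$ over $\Theta\cap\operatorname{ri}K$ and $\Theta\setminus\operatorname{ri}K$. Then $\dim\Gamma_0\le k-1$. The semialgebraic cone $K\setminus\operatorname{ri}K$ has dimension at most $k-1$, so $\dim\Gamma_1\le k-2$. Consequently

$$Z:=(\overline{\Gamma_0}\setminus\Gamma_0)\cup\overline{\Gamma_1}$$

has dimension at most $k-2$.

For $p\in E$, take a cluster point $\theta_\infty$ of its curve. By (4.5) and Step 3, $(\theta_\infty,p)\in Z$. Hence $E$ lies in a projection of $Z$, and $d\le k-2$.

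*Step 5: $k\ne2$.* Suppose $k=2$, and choose distinct points $p_1,p_2,p_3\in E$. Sufficiently late tails $A_1,A_2,A_3$ of their curves are connected. By (4.5), we may assume that $\pi$ maps these tails into pairwise disjoint neighborhoods of $p_1,p_2,p_3$.

Since $0\notin N_{p_1}$, Step 3 shows that $K\ne\mathbb R^2$. So $K$ lies in a closed half-plane, and the $A_i$ are disjoint arcs, possibly single points, of a half-circle. Number them so that $A_2$ is the middle one, and choose $\eta_i\in A_i$.

Then $\eta_2\in\operatorname{int}K\subset N_{p_2}$. Also $\eta_1,\eta_3\in N_{p_2}$, because their images under $\pi$ differ from $p_2$. But $A_2\subset\operatorname{cone}\{\eta_1,\eta_2,\eta_3\}$, contrary to $(*)$. Together with Step 4, this gives $k\ge\kappa$. □

**Remark 4.1.** 1) The openness of $\Omega$ cannot be dropped. Take a semialgebraic $\Phi$ as in Lemma 4.1, with $n=\kappa-2$. The convex set

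$$\{(y,s,\gamma):\gamma>|s|^2\}\cup\{(y,s,|s|^2):\langle\Phi(s),y\rangle<0\}$$

and the closed set $\{(s,\gamma):\gamma\le|s|^2\}$ satisfy (2.2) with $k=\kappa-1$. The constraints $H>0$ with $H$ lower semicontinuous, used in [6] and [7], are always open.

2) Theorem 3.1 and the facts listed in Section 2 hold in every o-minimal expansion of the real field. Hence Theorem 4.1 remains true with "definable" in place of "semialgebraic". For example, allowing exponentials and logarithms does not lower the size.

Proposition 4.1 with $n=1$ gives a lifting of size two, so the lower bound also needs its hypothesis on $C$. To find what such small liftings lose, we measure the set of hyperplanes that separate a point from a convex set.

**Lemma 4.4.** *Let $n\ge1$, and let $D$ be a nonempty closed convex subset of $\mathbb R^{n+1}$ or a closed convex cone in $\mathbb R^{n+2}$. There are a compact set $\Lambda$ of affine functions that are nonpositive on $D$, and a finite Borel measure $\mu$ on $\Lambda$, with the following property. For every $R>0$ there is $c>0$ such that*

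$$\mu\{\ell\in\Lambda:\ell(z)>0\}\ge c\operatorname{dist}(z,D)^{n/2}\qquad(|z|\le R).$$

*Proof.* Put $\hat z=(z,1)$ in the first case and $\hat z=z$ in the second. Identify $\ell\in\mathbb R^{n+2}$ with the function $z\mapsto\langle\ell,\hat z\rangle$. Let $\Lambda$ consist of those $\ell$ on the boundary of $[-1,1]^{n+2}$ that are nonpositive on $D$.

Each nonempty intersection $W$ of $\Lambda$ with a facet of this cube is compact and convex. In the hyperplane of that facet, choose an $n$-dimensional sphere $\Sigma$ enclosing $W$ and at distance at least $1$ from it. Take the image of the surface measure of $\Sigma$ under the metric projection onto $W$. Let $\mu$ be the sum of these finitely many measures.

Let $|z|\le R$ and $z\notin D$, and let $a$ be the point of $D$ nearest to $z$. The function $\langle z-a,\cdot-a\rangle/|z-a|$ is nonpositive on $D$, and it is linear if $D$ is a cone. Its coefficients are bounded in terms of $R$ and $D$. After normalization we get an element $\ell_0$ of one of the sets $W$ such that

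$$\ell_0(z)\ge\delta:=c_0\operatorname{dist}(z,D),$$

where $c_0>0$ is independent of $z$.

Let $\zeta$ be the component of $\hat z$ parallel to the corresponding facet. If $\zeta=0$, every element of $W$ is positive at $z$. Otherwise $\xi_0:=\ell_0+t\zeta\in\Sigma$ for some $t\ge1/(R+1)$. If $\ell$ is the projection of $\xi\in\Sigma$, then $\langle\xi-\ell,\ell_0-\ell\rangle\le0$, and so

$$t\big(\ell_0(z)-\ell(z)\big)=\langle\xi_0-\ell_0,\ell_0-\ell\rangle\le|\xi_0-\xi|\,|\ell_0-\ell|-|\ell_0-\ell|^2\le\tfrac14|\xi_0-\xi|^2 .$$

Thus $\ell(z)>0$ whenever $|\xi-\xi_0|^2\le\delta/(R+1)$. Since $\delta$ is bounded, in both cases the measure in question is at least a constant times $\delta^{n/2}$. □

**Theorem 4.2.** *Let $Y_+\subset\mathbb R^m$, $m\ge3$, be a proper semialgebraic cone. Let $n\ge1$ be an integer and let $\beta\ge1$. The following are equivalent, where the representations need not be semialgebraic.*

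(a) *$n\ge d$ or $\beta>d/n$.*

(b) *There is a representation of size $n+1$ and exponent $\beta$.*

(c) *There is a representation of size $n+2$ and exponent $\beta$ in which $\Omega$ is invariant under positive dilations.*

*When these conditions hold, both representations can be obtained from liftings of exponent $\beta$.*

*Proof.* Proposition 4.1 shows that (a) implies (b), (c) and the last assertion. Conversely, let $(C,\Omega)$ be as in (b) or (c), and suppose that $n<d$ and $\beta\le d/n$.

Take $D$ from Lemma 4.3. In case (c), replace it by the closed cone that it generates. In both cases $D$ is disjoint from $\Omega$ and contains $C(y)$ for all $y\in Y_+$. Let $\Lambda$ and $\mu$ be given by Lemma 4.4.

*Step 1: many points with midpoints in $Y_+$.* Let $E_M$ be the set of $p\in E$ for which (4.2) holds with some $|v|\le M$. By Lemma 4.2, we can fix $M$ so that $E_M$ has positive $d$-dimensional Hausdorff measure. For small $\eta>0$, a maximal $\eta$-separated subset $\{p_1,\dots,p_N\}$ of $E_M$ then has at least a constant times $\eta^{-d}$ elements. With the corresponding vectors $v_i$, put

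$$y_i:=\frac{v_i-\eta^2e/8}{M+|e|},\qquad\varepsilon:=\frac{\eta^2}{8(M+|e|)} .$$

For $i\ne j$ and $q\in B$ we have $|q-p_i|^2+|q-p_j|^2\ge\eta^2/2$. Hence

$$N\ge c_1\varepsilon^{-d/2},\qquad|y_i|\le1,\qquad\rho(y_i)=\varepsilon,\qquad\rho\Big(\frac{y_i+y_j}2\Big)\le-\varepsilon\quad(i\ne j). \tag{4.6}$$

Choose $z_i\in C(y_i)$ as in Definition 2.2, and let $A_i:=\{\ell\in\Lambda:\ell(z_i)>0\}$. These sets are pairwise disjoint, because $(z_i+z_j)/2\in D$ for $i\neq j$. By (2.1) and Lemma 4.4,

$$\mu(A_i)\ge c_2\varepsilon^{\beta n/2}\ge c_2\varepsilon^{d/2}. \tag{4.7}$$

The constants $c_1,c_2>0$ do not depend on $\varepsilon$.

*Step 2: few of the points $z_i$ can be moved far from $D$.* Let $C_0$ be the part of $C$ where $|y|\le1$ and $|z|\le R$. Define a continuous function on $\Lambda$ by

$$f(\ell):=\sup\{\ell(z):(y,z)\in C_0\}.$$

Fix $\tau>0$, and let $I$ be the set of indices $i$ for which some $\ell_i\in A_i$ has $f(\ell_i)>\tau$. For $i\in I$, choose $(\bar y_i,\bar z_i)\in C_0$ with $\ell_i(\bar z_i)>\tau$, and put

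$$(y_i',z_i'):=\Big(1-\frac\varepsilon2\Big)(y_i,z_i)+\frac\varepsilon2(\bar y_i,\bar z_i)\in C_0 .$$

Since $|y_i'-y_i|\le\varepsilon$, the midpoints of distinct $y_i'$ still lie in $Y_+$, by (4.6). The sets $\{\ell\in\Lambda:\ell(z_i')>0\}$, $i\in I$, are therefore pairwise disjoint.

Moreover $\ell_i(z_i')>\varepsilon\tau/2$. As $\Lambda$ is bounded, $\operatorname{dist}(z_i',D)$ is at least a constant times $\varepsilon\tau$. Lemma 4.4 and the finiteness of $\mu$ give $|I|=O((\varepsilon\tau)^{-n/2})$. Since $n<d$, it follows that $|I|\le N/2$ for all sufficiently small $\varepsilon$.

*Step 3: conclusion.* For $i\notin I$ we have $A_i\subset\{0<f\le\tau\}$. By (4.6) and (4.7),

$$\mu\{0<f\le\tau\}\ge c_1c_2/2 .$$

This holds for every $\tau>0$. But these sets decrease to the empty set as $\tau\to0$, and $\mu$ is finite. This contradiction proves (a). □

Taking $\beta=1$ recovers the number $\kappa$ without assuming that the transformation is semialgebraic.

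**Corollary 4.1.** *For $k\ge3$, a representation of size $k$ and exponent $1$ with $\Omega$ invariant under positive dilations exists if and only if $k\ge\kappa$.*

We next identify the cones for which the transformation of [6] cannot be improved.

**Corollary 4.2.** *The lifting $C(y)=y+Y_+$ has the least size among semialgebraic liftings if and only if $m=3$ or $d=m-2$. This is the case whenever $Y_+$ has a unique supporting hyperplane at each nonzero boundary point, and in particular for the Lorentz cone. For every proper polyhedral cone, the least size of a semialgebraic lifting is $3$.*

*Proof.* The first assertion says when $\kappa=m$. Under the smoothness assumption, every proper exposed face of $B$ is a point. So the whole relative boundary of $B$ is extreme, and $d=m-2$. For a polyhedral cone, $d=0$. □

For matrix inequalities, the size drops from quadratic to linear in the order of the matrices.

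**Corollary 4.3.** *Let $Y_+$ be the cone of positive semidefinite, or of copositive, real symmetric matrices of order $r\ge2$. The least size of a semialgebraic lifting is $r+1$. For $2\le k<r$, a lifting of size $k$ and exponent $\beta$ exists if and only if $\beta>(r-1)/(k-1)$.*

*Proof.* The extreme rays of $Y_+^*$ are generated by the matrices $uu^T$ with $u\neq0$, where $u\ge0$ in the copositive case. Hence $d=r-1$, and Theorems 4.1 and 4.2 apply. □

**Remark 4.2.** For the semidefinite cone, a semialgebraic representation of least size can be written explicitly. A symmetric matrix $A$ fails to be positive semidefinite if and only if there are $b\in\mathbb R^r$ and $\gamma,\lambda\in\mathbb R$ with

$$\begin{pmatrix}\lambda I-A&b\\ b^T&2\gamma-\lambda\end{pmatrix}\succeq0,\qquad|b|>\gamma .$$

Indeed, testing the matrix on $(u,1)$, where $|u|=1$ and $\langle b,u\rangle=-|b|$, gives $u^TAu\le2(\gamma-|b|)<0$. Conversely, if $Au=-\varepsilon u$ with $|u|=1$ and $\varepsilon>0$, take $\lambda>\|A\|$, $b=(\lambda+\varepsilon)u$ and $\gamma=\lambda+\varepsilon/2$. Only the $r+1$ variables $(b,\gamma)$ enter the reverse convex constraint.

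Validity for all $A$ matters in the lower bound. On the region $A\preceq I$, the system $zz^T\preceq I-A$, $|z|>1$ expresses the same condition with $r$ variables.
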